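# Nested Monotone Traffic Equilibria Can Respond Arbitrarily to Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong nested monotonicity gives the multiclass network equilibrium problem a unique solution and a convergent algorithm. We show that these benefits do not extend to tolls or capacities shared by the classes. Suppose that every arc cost is a positive multiple of one linear map $M$, plus class-dependent constants, and that $M$ yields a strongly nested monotone operator on every network. If $M$ is monotone, flows obey the law of demand. Otherwise, *every* continuous piecewise affine map on a cube of toll vectors is, up to an additive constant, the exact vector of total flows on the tolled arcs of an acyclic network with one origin-destination pair. For two classes and such a nonmonotone $M$, the equilibrium set under joint capacities can be homeomorphic to any nonempty compact polyhedron. With rational data, computing an exact equilibrium is then polynomial with one capacitated arc and PPAD-hard with two.

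*Key words:* multiclass network equilibrium; nested monotonicity; tolls; joint capacities; PPAD

## Introduction

When vehicle classes delay one another asymmetrically, the cost operator of the network equilibrium problem is seldom monotone. Marcotte and Wynter (2004) observed that it may still be strongly nested monotone in the sense of Cohen and Chaplais (1988). The equilibrium is then unique, and for two classes they gave a descent method that converges to it. Their analysis requires the feasible set to be a product over the classes. They closed by asking what the property implies for bilevel problems such as pricing.

For monotone costs, much of the theory of pricing rests on one inequality. If $z(\tau)$ is the vector of total flows on the tolled arcs under tolls $\tau$, then

$$\langle z(\tau)-z(\tau'),\,\tau-\tau'\rangle\le 0. \tag{1}$$

This *law of demand* is classical (see Dafermos and Nagurney 1984). It underlies dual methods for capacitated equilibria (Larsson and Patriksson 1999) and the search for tolls by trial and error (Bhaskar et al. 2014). One may hope that a weaker form of (1) survives under nested monotonicity.

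In this paper, we show that none does, as far as the variations of total flow over a bounded range of tolls are concerned. We consider networks whose arcs share one linear cost map $M$, up to positive multipliers and class-dependent additive constants. This is the linear case of the setting suggested in Remark 2.10 of Marcotte and Wynter. If $M$ is nested monotone on every such network but is not monotone, then any continuous piecewise affine map is a toll response, exactly, up to an additive constant. The result holds for any number of classes, however slight the failure of monotonicity. It applies to the matrix with which Marcotte and Wynter illustrate their property.

The statement is modeled on the theorem of Sonnenschein, Mantel, and Debreu on excess demand (Debreu 1974). Two earlier representation results are close in method. Hempel et al. (2015) obtain piecewise affine maps from parametric convex programs whose constraints may be chosen freely. Scellier and Mishra (2025) approximate continuous functions by circuits of resistors, diodes, and ideal amplifiers. Here, the constraints are those of one origin-destination (OD) pair, the representation is exact, and the output must appear on the very arcs that receive the input. The last requirement is the one that (1) obstructs.

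In the traffic literature, tolls common to all classes are known to be less effective than differentiated ones (Lazar and Pedarsani 2021). Multiclass equilibria with affine costs are PPAD-hard to compute (Klimm and Warode 2020), and pricing problems inherit this hardness (Griesbach et al. 2025). In our two-class networks, by contrast, the equilibrium for given tolls is unique and computable in polynomial time. Two joint constraints account for all of the difficulty.

Section 1 presents the model and an example, and §2 collects the facts needed about nested monotonicity. In §3, we convert circuits into networks. The main theorem is proved in §4 and applied in §5. Section 6 concludes.

## 1. A Toll That Attracts Traffic

Fix a real $m\times m$ matrix $M$. An *$M$-network* is an acyclic directed graph with one OD pair and a fixed demand for each of $m$ classes. If $x_a\in\mathbb R^m$ lists the class flows on arc $a$, the class costs on that arc are

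$$t_a(x_a)=w_aMx_a+q_a,\qquad w_a>0,\quad q_a\in\mathbb R^m .$$

Arcs $e=1,\dots,k$ are tolled. The toll $\tau_e$ adds $\tau_e\mathbf 1$ to $t_e$, where $\mathbf 1$ is a vector of ones. At an *equilibrium*, each class uses only paths that are shortest for it. The *load* of arc $e$ is $z_e=\mathbf 1^Tx_e$.

We call $M$ *monotone* if $v^TMv\ge0$ for all $v$, and *positive definite* if the inequality is strict for $v\ne0$. An arc is *reserved* for class $i$ if the constants of the other classes are so large that it lies on none of their shortest paths. Its slope for class $i$ is $w_aM_{ii}$.

Consider the matrix of Marcotte and Wynter (2004, §2),

$$M=\begin{pmatrix}2&3\\0&1\end{pmatrix}. \tag{2}$$

Join the origin to the destination by a tolled arc $e$ with $w_e=1$, and by a bypass containing twelve arcs with $w_a=24$. Reserved connectors arrange these twelve arcs into four parallel strings of three for Class 1, and into three parallel strings of four for Class 2.

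If the bypass flows $x_1,x_2$ are split evenly among the strings, the twelve arcs contribute $36x_1+72x_2$ to the cost of Class 1 and $32x_2$ to that of Class 2. Let the connectors contribute a further $x_1$ and $x_2$, respectively. Choose the constants so that both classes use both routes at zero toll. For small tolls, equating route costs gives

$$\begin{pmatrix}39&75\\0&34\end{pmatrix}\frac{dx_e}{d\tau}=-\mathbf 1,\qquad\text{that is,}\qquad \frac{dx_e}{d\tau}=\frac1{1326}\begin{pmatrix}41\\-39\end{pmatrix}.$$

For every 39 vehicles that the toll drives away, it attracts 41. Our construction tunes this effect until the two movements cancel, and then superimposes an arbitrary signal.

## 2. Nested Monotonicity and the Law of Demand

**Definition 2.1** (Cohen and Chaplais 1988). The cost operator is *strongly nested monotone* if the following holds for $i=1,\dots,m$. When classes $1,\dots,i-1$ react by moving to their joint equilibrium, the cost of class $i$ is strongly monotone in its own flow, uniformly in the flows of classes $i+1,\dots,m$.

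The following assumption is in force from Proposition 2.4 on.

**Assumption 2.2.** The cost operator of every $M$-network is strongly nested monotone.

Since tolls only alter the constants, each toll vector then induces a unique equilibrium $x(\tau)$ (Marcotte and Wynter 2004, Proposition 2.7). We write $z(\tau)\in\mathbb R^k$ for its loads on the tolled arcs.

**Lemma 2.3.** *Each of the following conditions implies the next. For $m=2$, they are equivalent.*

1. *The matrix $\operatorname{diag}(\omega)M$ is positive definite for some vector $\omega>0$.*
2. *Assumption 2.2 holds.*
3. *All principal minors of $M$ are positive.*

*Proof.* Under Condition 1, multiplying the cost of each class $i$ by $\omega_i$ gives a strongly monotone operator, which is strongly nested monotone (Marcotte and Wynter 2004, §2). This scaling changes no reaction, so Condition 2 follows.

Assume Condition 2, and let $S$ be a set of classes. Take two parallel arcs, and confine the classes outside $S$ to the first by large constants. Choose the other constants so that the classes in $S$ split evenly at equilibrium. Near that point their reactions are interior, and are obtained by Gaussian elimination on $M_{SS}$. By induction, the slope of the nested cost of each class in $S$ is a positive multiple of the corresponding pivot. All pivots are therefore positive, and so is $\det M_{SS}$.

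Finally, let $m=2$ and assume Condition 3. The weights $(1,s)$ satisfy Condition 1 if $(M_{12}+sM_{21})^2<4sM_{11}M_{22}$. Take $s=|M_{12}/M_{21}|$ if both entries are nonzero, $s$ large if $M_{21}=0$, and $s$ small if $M_{12}=0$. □

In particular, matrix (2) satisfies Assumption 2.2. It is not monotone, since $v^TMv=-2$ for $v=(-3,4)$.

**Proposition 2.4.** *If $\omega>0$ and $\operatorname{diag}(\omega)M$ is monotone, then*

$$\sum_{e=1}^k(\tau_e-\tau'_e)\;\omega^T\big(x_e(\tau)-x_e(\tau')\big)\le0. \tag{3}$$

*In particular, (1) holds if $M$ is monotone.*

*Proof.* Test the equilibrium inequality of each class at $\tau$ against its flow at $\tau'$, and conversely. Add these inequalities with weights $\omega_i$. With $\Delta=x(\tau)-x(\tau')$, the left side of (3) is at most $-\sum_aw_a\Delta_a^T\operatorname{diag}(\omega)M\Delta_a\le0$. □

## 3. From Circuits to Networks

It is easier to design deviations from a base flow than the flow itself. We describe these deviations in electrical terms, and write $s_+=\max\{s,0\}$.

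**Definition 3.1** (Circuit). A *circuit* has a parameter $\nu>0$, a distinguished class $p$, and finitely many *ports*. Port $j$ has a tension $y_j\in\mathbb R^m$ and a current $\xi_j\in\mathbb R^m$, related in one of three ways.

- At a *toll port*, $y_j=\nu M\xi_j+\tau_j\mathbf 1$.
- At a *bundle port*, $y_j=(KMK+D)\xi_j$. Here $K$ and $D$ are diagonal matrices, $K$ is rational and nonsingular, and $D$ is positive definite.
- At a *gate port*, $\xi_{pj}=\nu\,(y_{pj})_+$, and $\xi_{ij}=0$ for $i\neq p$.

Let $y^i=(y_{ij})_j$ and $\xi^i=(\xi_{ij})_j$. The ports are coupled by the *balance equations*

$$Y^iy^i+\xi^i+r^i=0,\qquad i=1,\dots,m, \tag{4}$$

where $r^i$ is a constant vector, $Y^i$ is symmetric, and every *margin* $\mu_{ij}=Y^i_{jj}-\sum_{l\ne j}|Y^i_{jl}|$ is positive.

**Lemma 3.2.** *Let $(y(\tau),\xi(\tau))$, $\tau\in[0,T]^k$, be a bounded family of solutions of a circuit with toll ports $1,\dots,k$. Let $\bar x_e\in\mathbb R^m$ satisfy $\bar x_e+\xi_e(\tau)\ge0$ on this cube. Then there is an $M$-network, with positive constants $q_a$, whose tolled arcs carry $x_e(\tau)=\bar x_e+\xi_e(\tau)$ for all $\tau\in[0,T]^k$.*

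*Proof.* At a bundle port $j$, we may reverse the signs of $y_{ij}$, $\xi_{ij}$, $r^i_j$, and $K_{ii}$, along with row and column $j$ of $Y^i$. We may thus assume that $K_{ii}>0$.

*Elements.* Order the nodes as $o,1^-,1^+,2^-,2^+,\dots,o'$, where $o$ is the origin and $o'$ the destination. Port $j$ becomes an *element* leading from $j^-$ to $j^+$. For a toll port, it is a tolled arc with multiplier $\nu$. For a gate port, it is an arc of slope $1/\nu$ reserved for class $p$.

For a bundle port, write $K_{ii}=c/n_i$ with positive integers $n_i$ and a rational $c$. Take $n=\prod_in_i$ disjoint numbered arcs, each with multiplier $c^2/n$. For each class $i$, partition them into $n_i$ strings of equal length. Link each string, in increasing order, into a path from $j^-$ to $j^+$, using connectors reserved for class $i$ whose slopes sum to $n_iD_{ii}$.

When a flow $x\in\mathbb R^m$ is split evenly among the strings, each numbered arc carries $Kx/c$. The variable cost of each string of class $i$ is then

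$$\frac n{n_i}\,\frac{c^2}{n}\,\frac{(MKx)_i}{c}+D_{ii}x_i=\big((KMK+D)x\big)_i .$$

We give the strings of a class equal total constants, always split flow evenly, and treat the bundle as one arc.

*Wires.* We realize $Y^i$ by the double cover of Gremban (1996). A *wire of conductance $g$* is an arc of slope $1/g$ reserved for class $i$, directed according to the node order. For each pair $j<l$ with $Y^i_{jl}\neq0$, add two wires of conductance $2|Y^i_{jl}|$. They join $j^\pm$ to $l^\pm$ if $Y^i_{jl}<0$, and $j^\pm$ to $l^\mp$ otherwise. Also join each of $j^-,j^+$ to each of $o,o'$ by a wire of conductance $\mu_{ij}$. The resulting graph is acyclic.

*Flows.* Set $\pi_i(j^\pm)=\pm y_{ij}(\tau)/2$ and $\pi_i(o)=\pi_i(o')=0$. Each flow will be a constant base flow plus a deviation. The deviation is $\xi_j(\tau)$ on element $j$, and $g\,(\pi_i(v)-\pi_i(u))$ on a wire from $u$ to $v$.

The net inflow of the class $i$ deviations at $j^+$ is

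$$\xi_{ij}+\mu_{ij}y_{ij}+\sum_{l\neq j}\big(|Y^i_{jl}|\,y_{ij}+Y^i_{jl}\,y_{il}\big)=-r^i_j .$$

It is $r^i_j$ at $j^-$, and zero at $o$ and $o'$. None of these values depends on $\tau$.

Take the base flow to be $\bar x_e$ on tolled arcs and zero on gate arcs. On bundles and on wires between ports, take it large enough to keep the flow nonnegative. On the two wires $o\to v$ and $v\to o'$ of each class, take it large as well, with the difference that restores conservation at $v$. We obtain a feasible flow for each $\tau$, with demands independent of $\tau$.

*Costs.* Let $\Pi(v)$ be a large multiple of the rank of $v$ in the node order. Choose the constants so that, at the base flow and zero toll, each wire or element from $u$ to $v$ costs $\Pi(v)-\Pi(u)$ to each class permitted on it. These constants are positive if the multiple is large enough. Then choose the constants that enforce the reservations.

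At toll $\tau$, the class $i$ cost of each permitted wire or element equals the increase of $\Pi+\pi_i$ along it. The only exception is a gate arc with negative tension, which costs more and carries no flow. Thus, all flow follows shortest paths, and uniqueness identifies it with $x(\tau)$. □

## 4. A Network for Every Toll Response

Throughout this section, $M$ is not monotone. We first build a *module* consisting of a toll port $e$ and a bundle port $b$. Its load ignores the toll and follows an injected signal $\theta$, while one class can read both $\tau$ and a multiple of $\theta$ from its tensions.

**Lemma 4.1.** *There exist $\nu>0$, a bundle matrix $N=KMK+D$, a class $p$, vectors $U,J\in\mathbb R^2$, a number $\kappa$, and vectors $\sigma,\gamma\in\mathbb R^m$ with*

$$\mathbf 1^T\sigma=0,\qquad \sigma_i\ne0\ \text{ for all } i,\qquad \mathbf 1^T\gamma=1,$$

*that have the following property. Let*

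$$Y=\frac1\nu\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\nu I .$$

*For all real $\tau$ and $\theta$, the system*

$$y_e=\nu M\xi_e+\tau\mathbf 1,\qquad y_b=N\xi_b,\qquad Yy^i+\xi^i=\begin{cases}\theta J,&i=p,\\0,&i\ne p,\end{cases} \tag{5}$$

*has a solution, linear in $(\tau,\theta)$, with*

$$\xi_e=-\tau\sigma+\theta\gamma,\qquad U^Ty^p=\tau,\qquad J^Ty^p=\kappa\theta. \tag{6}$$

*These data depend only on $M$, and are rational if $M$ is.*

*Proof.* A symmetric matrix with positive principal minors is positive definite, so $M\ne M^T$ by Lemma 2.3. The open set $\{v:v^TMv<0\}$ therefore contains a rational $v$ with no zero entry and with $Mv\ne M^Tv$. Since $\sum_iv_i(Mv)_i<0$, there are nonzero rationals $\sigma_i>v_i(Mv)_i$ that sum to zero. Put

$$K_{ii}=\frac{v_i}{\sigma_i},\qquad (D_0)_{ii}=\frac{\sigma_i-v_i(Mv)_i}{\sigma_i^2}>0,\qquad N_0=KMK+D_0 .$$

Then

$$N_0\sigma=\mathbf 1,\qquad N_0^T\sigma=\mathbf 1+K(M^T-M)v\ne\mathbf 1 .$$

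Adding a positive diagonal matrix to $M$ keeps its determinant positive, because all its principal minors are positive. Hence $N_0$ is nonsingular, and we may choose $p$ such that

$$(N_0^{-T}\mathbf 1)_p\ne\sigma_p. \tag{7}$$

*The solution for $(\tau,\theta)=(1,0)$.* For small rational $\nu>0$, define successively

$$\hat\xi_e=-\sigma,\qquad \hat y_e=\mathbf 1-\nu M\sigma,\qquad \hat y_b=(1+\nu^2)\hat y_e-\nu\sigma,\qquad \hat\xi_b=\sigma-\nu(\hat y_e+\hat y_b).$$

These vectors satisfy every equation of (5) except possibly the bundle equation. We enforce that one by setting

$$D_{ii}=(\hat y_b-KMK\hat\xi_b)_i\,/\,\hat\xi_{ib}.$$

As $\nu\to0$, we have $\hat y_e,\hat y_b\to\mathbf 1$ and $\hat\xi_b\to\sigma$. Thus $D\to D_0$, and $D$ is positive definite for small $\nu$.

*The solution for $(\tau,\theta)=(0,1)$.* Take $J=\nu^{-1}(\hat y_{pb},-\hat y_{pe})$, so that $J^T\hat y^p=0$. Let $\mathbf 1_p$ be the $p$th unit vector. The balance equations of (5) are equivalent to

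$$(1+\nu^2)y_e-y_b+\nu\xi_e=\hat y_{pb}\,\mathbf 1_p,$$

$$\nu(y_e+y_b)+\xi_e+\xi_b=(\nu\hat y_{pe}-\sigma_p)\,\mathbf 1_p .$$

The first is $\nu$ times the equation at $e$, and the second is the sum of the equations at $e$ and $b$. Substitute $y_e=\nu M\xi_e$ and $y_b=N\xi_b$. As $\nu\to0$, the resulting linear system in $(\xi_e,\xi_b)$ tends to the nonsingular system

$$-N_0\xi_b=\mathbf 1_p,\qquad \xi_e+\xi_b=-\sigma_p\mathbf 1_p .$$

For small $\nu$, it therefore has a solution $(\tilde y,\tilde\xi)$. Moreover,

$$\mathbf 1^T\tilde\xi_e\to(N_0^{-T}\mathbf 1)_p-\sigma_p,\qquad \tilde y^p\to(0,-1),\qquad \hat y^p\to(1,1).$$

By (7), we can fix $\nu$ so small that $\mathbf 1^T\tilde\xi_e\ne0$ and that $\hat y^p,\tilde y^p$ are linearly independent. Divide $J$, $\tilde y$, and $\tilde\xi$ by $\mathbf 1^T\tilde\xi_e$. Set $\gamma=\tilde\xi_e$ and $\kappa=J^T\tilde y^p$, and choose $U$ with $U^T\hat y^p=1$ and $U^T\tilde y^p=0$. Then $\tau(\hat y,\hat\xi)+\theta(\tilde y,\tilde\xi)$ satisfies (5) and (6). □

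The signal $\theta$ will be computed by class $p$ alone, from the following description of the target map.

**Definition 4.2** (Program). A *program* for $f:[0,T]^k\to\mathbb R^k$ is a sequence of steps $g_l=|\lambda_l|$, $l=1,\dots,L$, where $\lambda_l$ is an affine function of $\tau,g_1,\dots,g_{l-1}$. It ends with affine functions $F_e$ such that $f_e(\tau)=F_e(\tau,g_1,\dots,g_L)$.

A continuous piecewise affine function on a cube, with finitely many pieces, is a maximum of minima of affine functions (Ovchinnikov 2002). Since $\max\{s,s'\}=(s+s'+|s-s'|)/2$, every continuous piecewise affine map has a program.

**Theorem 4.3.** *Let $M$ satisfy Assumption 2.2 and not be monotone. Let $f:[0,T]^k\to\mathbb R^k$ be continuous and piecewise affine. For every sufficiently large $C$, there is an $M$-network with $k$ tolled arcs such that*

$$z(\tau)=C\mathbf 1+f(\tau)\qquad\text{for all }\tau\in[0,T]^k .$$

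*More precisely, there is $R_0>0$ such that one can obtain the class flows*

$$x_e(\tau)=\bar x-R\,\tau_e\,\sigma+f_e(\tau)\,\gamma,\qquad e=1,\dots,k, \tag{8}$$

*for any $R\ge R_0$ and any $\bar x\in\mathbb R^m$ that make these vectors nonnegative on the cube. For a fixed rational $M$, a program for $f$, and rational data, both $R_0$ and the network can be computed in polynomial time.*

*Proof.* Take one module for each $e=1,\dots,k$, and two gate ports for each step $l$. Denote the class $p$ tensions of these two ports by $\alpha_l$ and $\beta_l$. For $i\ne p$, let $Y^i$ be block diagonal, equal to $Y$ on each module and to the identity on the gate ports, and let $r^i=0$. It remains to specify the balance equations of class $p$.

*Step 1: an exact gate.* Consider the continuously differentiable function

$$\Gamma(\alpha,\beta,\lambda)=\tfrac12\alpha^2+\tfrac12\beta^2-\lambda(\alpha-\beta)+\tfrac34\lambda^2+\tfrac12(\alpha_+)^2+\tfrac12(\beta_+)^2 .$$

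At the point

$$\alpha=\frac{3\lambda-|\lambda|}4,\qquad\beta=\frac{-3\lambda-|\lambda|}4, \tag{9}$$

we have $\alpha+\alpha_+=\lambda$, $\beta+\beta_+=-\lambda$, and $\alpha-\beta=\frac32\lambda$. Hence all three partial derivatives of $\Gamma$ vanish there. We also have $-2(\alpha+\beta)=|\lambda|$. Because the derivative in $\lambda$ vanishes, the gate will not disturb its input.

*Step 2: the circuit.* Let $U_e$ and $J_e$ denote the linear forms $U^T$ and $J^T$ applied to the class $p$ tensions of module $e$. In the program, replace $\tau_e$ by $U_e$ and $g_l$ by $-2(\alpha_l+\beta_l)$. Each $\lambda_l$ and each $F_e$ becomes an affine function of $y^p$.

We may assume that $\sum_l\|\nabla\lambda_l\|_1\le1/10$. Indeed, rescaling $\lambda_l$ and $g_l$ by $\delta^l$, with $0<\delta<1$, multiplies each nonconstant coefficient of each $\lambda_l$ by at most $\delta$. The coefficients of the $F_e$ can be adjusted to compensate.

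Put $\eta=1/R$, and define the quadratic polynomials

$$Q_1=\nu\sum_l\Big(\tfrac12\alpha_l^2+\tfrac12\beta_l^2-\lambda_l(\alpha_l-\beta_l)+\tfrac34\lambda_l^2\Big),\qquad Q_2=\sum_e\Big(\tfrac12\kappa\eta^2F_e^2-\eta J_eF_e\Big).$$

Let $Y_0$ be block diagonal, equal to $Y$ on each module and to zero on the gate ports. The balance equations of class $p$ are

$$Y_0\,y^p+\nabla Q_1(y^p)+\nabla Q_2(y^p)+\xi^p=0. \tag{10}$$

They have the form (4) with a symmetric matrix. We check its margins. The matrix $Y_0$ and the terms $\frac\nu2(\alpha_l^2+\beta_l^2)$ give every row the margin $\nu$. The entries contributed by the rest of $Q_1$ have total absolute value at most

$$\nu\sum_l\Big(4\|\nabla\lambda_l\|_1+\tfrac32\|\nabla\lambda_l\|_1^2\Big)<\frac\nu2 .$$

Those contributed by $Q_2$ total less than $\nu/2$ once $R\ge R_0$, for a suitable $R_0$. All margins are therefore positive.

*Step 3: its solution.* Given $\tau$, put module $e$ in the state provided by Lemma 4.1 for the pair $(\tau_e,\theta_e)$, where $\theta_e=\eta f_e(\tau)$. Set $\alpha_l,\beta_l$ successively by (9), and set the other tensions at the gate ports to zero. The port relations and the balance equations for $i\neq p$ hold.

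By (6), $U_e=\tau_e$. By induction, every $\lambda_l$ takes the value that it has in the program, and so $F_e=f_e(\tau)$. Again by (6), $J_e=\kappa\eta F_e$.

Now $\nabla Q_1$ and the gate currents add up to the gradient of $\nu\sum_l\Gamma(\alpha_l,\beta_l,\lambda_l)$ with respect to $y^p$. This gradient is zero by Step 1 and the chain rule. Furthermore,

$$\nabla Q_2=\sum_e\Big(\eta(\kappa\eta F_e-J_e)\nabla F_e-\eta F_e\nabla J_e\Big)=-\sum_e\theta_e\nabla J_e .$$

Thus (10) holds at the gate ports, and at module $e$ it reduces to the class $p$ equation of (5). We have a bounded family of solutions with $\xi_e=-\tau_e\sigma+\eta f_e(\tau)\gamma$.

*Step 4: the network.* Apply Lemma 3.2 with base flow $\eta\bar x$ on the tolled arcs. Then multiply all demands by $R$ and divide all multipliers by $R$. Equilibrium flows are multiplied by $R$, which gives (8). Summing over the classes gives $z_e=C+f_e$, where $C=\mathbf 1^T\bar x$ may be any sufficiently large number.

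For fixed $M$, the module has constant size. The numbers $\delta^l$ and $R_0$ can be chosen with polynomial bit length. So can bounds on the tensions and currents, obtained by passing once through the program. The base flows and constants of Lemma 3.2 are computed from these bounds, so the construction takes polynomial time. □

**Remark 4.4.** The constant $C$ cannot be dropped. Matrix (2) becomes monotone under the weights $(1,9/8)$. With one tolled arc, (3) then gives $z(\tau)\le\frac98z(\tau')$ whenever $\tau>\tau'$. The shape of the response is arbitrary, but its rise relative to its level is not.

**Remark 4.5** (Nonlinear Costs). Let an arc cost function $\varphi$ be continuously differentiable near $x^\circ$. Suppose that its Jacobian $M$ at $x^\circ$ satisfies Condition 1 of Lemma 2.3 and is not monotone. In the network of Theorem 4.3, replace $Mx_a$ by $c\,[\varphi(x^\circ+x_a/c)-\varphi(x^\circ)]$, which describes a road of size $c$ with a fixed preload $cx^\circ$.

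As $c\to\infty$, these costs and their derivatives converge uniformly on the feasible set. For large $c$, the weighted operator thus remains strongly monotone with a uniform modulus, and the equilibria converge uniformly in $\tau$. Since piecewise affine maps are dense, such networks approximate every continuous response on the cube, up to an additive constant.

## 5. Consequences for Pricing and Joint Capacities

The simplest bilevel problem is to choose the toll on one arc so as to relieve that arc. Under (1), the largest permitted toll is optimal.

**Corollary 5.1.** *Let $M$ be a rational nonmonotone matrix satisfying Assumption 2.2. Given an $M$-network with one tolled arc and a number $C$, it is NP-hard to decide whether $z(\tau)<C$ for some $\tau\in[0,1]$.*

*Proof.* Consider a satisfiability instance with $n$ variables. Let $s_1=\tau$ and $s_{j+1}=1-|2s_j-1|$. This recursion maps both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$, so $(s_j-\frac12)_{j\le n}$ takes every strict sign pattern. Give variable $j$ the value $s_j-\frac12$, and its negation the opposite value. Let $-f(\tau)$ be the minimum, over the clauses, of the largest value of a literal in the clause. Then $f$ has a short program, and is negative somewhere exactly when the instance is satisfiable. Apply Theorem 4.3. □

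We turn to the product structure of the feasible set. Impose joint capacities $z_e\le u_e$, with $u_e>0$, on arcs $1,\dots,k$. We assume that some OD path avoids these arcs, as is the case in Lemma 3.2. A *capacitated equilibrium* solves the equilibrium variational inequality over the flows that respect the capacities. By linear programming duality, the capacitated equilibria are the flows $x(\tau)$ for which $\tau\ge0$ is *clearing*, that is,

$$z_e(\tau)\le u_e\ \text{ for all } e,\qquad\text{with equality whenever }\tau_e>0 .$$

Let $G$ be a continuous piecewise affine map of $[1,2]^k$ into itself, and let $P$ be the projection onto that cube. Define

$$f^G_e(\tau)=\max\{-1,\;G_e(P\tau)-\tau_e\},\qquad\tau\in[0,3]^k. \tag{11}$$

Then $f^G_e>0$ when $\tau_e<1$, and $f^G_e<0$ when $\tau_e>2$. The zeros of $f^G$ are the fixed points of $G$.

**Theorem 5.2.** *Let $m=2$, and let $M$ satisfy Assumption 2.2 and not be monotone. For every such $G$, there is an $M$-network with $k$ capacitated arcs whose clearing tolls, in all of $\mathbb R^k_+$, are exactly the fixed points of $G$. The map $\tau\mapsto x(\tau)$ is a homeomorphism from these points onto the capacitated equilibria, and its inverse is affine.*

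*Proof.* Let $i$ be the class with $\sigma_i>0$, and $j$ the other class. Apply Theorem 4.3 to $f=f^G$, with $R\sigma_i\ge|\gamma_i|$, $\bar x_i=3R\sigma_i+\gamma_i$, and $\bar x_j$ large. Then

$$x_{ie}(\tau)=R\sigma_i(3-\tau_e)+\big(1+f_e(\tau)\big)\gamma_i. \tag{12}$$

Since $0\le1+f_e(\tau)\le3-\tau_e$, this flow is nonnegative, and it vanishes when $\tau_e=3$. Set $u_e=C=\bar x_1+\bar x_2$.

A clearing vector in $[0,3]^k$ has $f(\tau)\le0$. Hence all its entries are at least 1, and so $f(\tau)=0$. Conversely, every zero of $f$ is clearing.

It remains to exclude tolls outside $[0,3]^k$, where (8) says nothing. Take weights $\omega$ from Lemma 2.3, normalized by $\omega_j=1$. Applying (3) to a network that realizes (8) for the zero map gives $\omega^T\sigma\ge0$. Therefore $\omega_i\ge1$.

Let $\tau\ge0$ lie outside $[0,3]^k$, and put $\tau'_e=\min\{\tau_e,3\}$. By (3), some arc $e$ with $\tau_e>3$ satisfies $\omega^Tx_e(\tau)\le\omega^Tx_e(\tau')$. As $x_{ie}(\tau')=0$, we obtain

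$$z_e(\tau)\le\omega^Tx_e(\tau)\le\omega^Tx_e(\tau')=z_e(\tau')=C-1 .$$

This arc has a positive toll and is not full, so $\tau$ is not clearing.

Finally, $x(\tau)$ is continuous on $[0,3]^k$ by construction. Where $f=0$, equation (12) gives $\tau_e$ as an affine function of $x_{ie}$. □

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, every nonempty finite union $S$ of polytopes in $\mathbb R^k$ is homeomorphic to the set of capacitated equilibria of an $M$-network with $k$ capacitated arcs.*

*Proof.* Scale and translate $S$ into $[1,2]^k$, and fix $s\in S$. The distance $h(\tau)$ to $S$ in the maximum norm is continuous and piecewise affine. Let $G_e(\tau)$ be the median of $\tau_e-h(\tau)$, $s_e$, and $\tau_e+h(\tau)$. It lies between $\tau_e$ and $s_e$, and $G(\tau)=\tau$ exactly when $\tau\in S$. □

Uniqueness can thus be lost with a single joint capacity. Tractability is lost with the second.

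**Theorem 5.4.** *Let $M$ be a fixed rational $2\times2$ matrix satisfying Assumption 2.2. Consider the problem of computing an exact capacitated equilibrium of a rational $M$-network with $k$ capacitated arcs.*

1. *If $M$ is monotone, or if $k\le1$, the problem is solvable in polynomial time.*
2. *If $M$ is not monotone, the problem is PPAD-hard for every fixed $k\ge2$.*

*Proof.* A monotone affine variational inequality over a rational polytope reduces to a linear complementarity problem with a positive semidefinite matrix. Such problems are solvable in polynomial time (Kojima et al. 1989). This settles the case of monotone $M$. With the weights of Lemma 2.3, it also shows that $x(\tau)$ is always computable in polynomial time.

Let $k=1$. If $z(0)\le u$, the zero toll is clearing. Otherwise, $z-u$ changes sign between zero and a toll so large that the arc is empty. The graph of the continuous function $z$ is a finite union of projections of polyhedra, one for each complementarity pattern, and each has a description of polynomial size. Hence $z$ is piecewise affine, and its breakpoints are rationals with denominators at most $2^\ell$, where $\ell$ is polynomial in the input length.

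Bisect until the sign change is confined to an interval shorter than $2^{-2\ell}$. That interval contains at most one such rational, which continued fractions identify. Splitting there, if necessary, leaves an interval on which $z$ is affine, and interpolation gives a clearing toll.

For Part 2, we use a theorem of Mehta (2014). It is PPAD-hard to compute an exact fixed point of a self-map of the square given by an arithmetic circuit with rational constants, additions, maxima, and multiplications by rational constants. Translate the square to $[1,2]^2$, and append constant coordinates if $k>2$. The circuit yields a program for $f^G$ of polynomial size. The network of Theorem 5.2 is then built in polynomial time, and (12) recovers a fixed point from any capacitated equilibrium. □

Our last bound needs no complexity assumption. Suppose that an authority knows the targets $u$ but not the network. In each *trial*, it posts tolls $\tau\in[0,3]^k$ and observes $z(\tau)$. It seeks tolls that are approximately clearing within this cube:

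$$\langle z(\tau)-u,\;\tau'-\tau\rangle\le\varepsilon\qquad\text{for all }\tau'\in[0,3]^k. \tag{13}$$

It is told that $z-u$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on the cube. Under (1), a number of trials polynomial in $k$, $\log\Lambda$, and $\log(1/\varepsilon)$ suffices (see Anagnostides et al. 2025, Theorem 1.5).

**Corollary 5.5.** *Let $M$ satisfy Assumption 2.2 and not be monotone, and fix $k\ge2$. For some $\Lambda$ depending only on $k$, every deterministic procedure that attains (13) on all such $M$-networks needs $\Omega(\varepsilon^{1-k})$ trials in the worst case.*

*Proof.* Chen and Deng (2008), sharpening Hirsch et al. (1989), proved the following. For fixed $k\ge2$ and a suitable fixed Lipschitz constant, a deterministic algorithm needs $\Omega(\varepsilon^{1-k})$ evaluations of a Lipschitz self-map $G_0$ of a cube to find a point that $G_0$ moves by at most $\varepsilon$.

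Given such a $G_0$ on $[1,2]^k$, take a grid of mesh $1/\lceil1/\varepsilon\rceil$. Round the values of $G_0$ at the grid points to the grid, and interpolate on the standard triangulation. The resulting map $G$ is within $O(\varepsilon)$ of $G_0$, and its Lipschitz constant is bounded in terms of $k$. One value of $G$ requires at most $k+1$ values of $G_0$.

Only finitely many maps $G$ arise for a given $\varepsilon$, so Theorem 4.3 realizes all the $f^G$ with a common $C$. Put $u=C\mathbf 1$. Each trial can then be simulated by $k+1$ evaluations of $G_0$. The sign properties of (11) show that (13) implies $\|f^G(\tau)\|_\infty\le\varepsilon$. For $\varepsilon<1$, it follows that $G_0$ moves $P\tau$ by $O(\varepsilon)$, and the cited bound applies. □

## 6. Conclusions

For networks built from one linear cost map, the law of demand has no intermediate form between monotonicity and nested monotonicity. Once monotonicity fails, every continuous piecewise affine toll response occurs on a cube, up to a constant. For two classes, this also determines how far the product structure assumed by Marcotte and Wynter can be relaxed. One joint capacity can destroy uniqueness but leaves the problem polynomial, and two make it PPAD-hard.

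Our networks are worst cases. They use class-dependent constants to reserve arcs, and their slopes may differ by exponential factors. It remains open which responses are possible when the constants are common to all classes, or when the slopes lie in a fixed range and the network is planar.
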